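\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pos}{\mathbf{1}_{\alpha>0}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The Optimal State Dimension for Distilling Spectral Filters\\ at Finite Context Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SpectraLDS replaces $k$ spectral filters of length $L$ by a linear dynamical system (LDS), with an error bound that contains an uncontrolled pseudoinverse norm. We determine how many states this conversion needs. For error $\eps$, the optimal state dimension is
\[
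k+\frac{1+o(1)}{\pi^2}\int_0^{\ell}\Big(\tau-\tfrac52\big(x-\pi\sqrt k\big)_+\Big)_+dx,
\qquad \tau=\log\frac1\eps,\quad \ell=\log\frac L\tau ,
\]
as $\tau,\ell\to\infty$ with $k=o(\tau\ell^2/\log\ell)$. A deterministic construction attains this dimension with a diagonal system whose poles lie in $(0,1)$. The matching lower bound holds for every LDS, including complex, non-diagonalizable and unstable ones. We also give an explicit error bound for all $k\le h<L$, where $h$ is the state dimension.
\end{abstract}

\section{Introduction}

A recurrent layer generates each token at a cost proportional to its state dimension, but recurrences with long memory are hard to train. Spectral filtering \cite{hsz} and the Spectral Transform Unit (STU) \cite{stu} avoid this difficulty by convolving the input with the top $k$ eigenvectors of a fixed $L\times L$ Hankel matrix and learning only a readout. The price is a long convolution at inference time.

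Shah, Fortgang, Druchyna and Hazan \cite{slds} proposed to train with these filters and then convert them to a recurrence. Let $\Phi_{1:k}\in\R^{k\times L}$ hold the filters, and let $\mu_L(\alpha_{1:h})\in\R^{h\times L}$ hold the impulse responses of $h$ scalar systems with random poles $\alpha_i$. Their main theorem gives a readout $\widetilde M$ with
\begin{equation}\label{eq:old}
\big\|\Phi_{1:k}-\widetilde M\mu_L(\alpha_{1:h})\big\|\le c\,\lambda_{\max}\,h\,e^{-k/\log L}.
\end{equation}
The factor $\lambda_{\max}$ is the norm of a pseudoinverse, which they study only by experiment. So \eqref{eq:old} does not say how many states suffice for a given error, or how many are necessary.

\subsection{Our Contribution}

We answer both questions, with matching constants.
\begin{itemize}
\item Theorem \ref{thm:main} gives the optimal number $h-k$ of extra states up to a factor $1+o(1)$, as a joint function of $k$, $L$ and $\eps$. The precision may be anywhere in the range $1\ll\log(1/\eps)\ll L$.
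\item Algorithm \ref{alg} attains the optimum within the model class of \cite{slds}. To leading order, no other LDS uses fewer extra states.
\item Theorem \ref{thm:explicit} complements this with a non-asymptotic replacement for \eqref{eq:old}. It has no condition number and decays exponentially in $(h-k)/\log L$.
\end{itemize}

\section{Related Work}

The closest work is \cite{slds}. Galanti, Shah, Fortgang and Hazan \cite{gal} apply its guarantee to nonlinear systems. Their bound still contains $\lambda_{\max}$, and they list sharper control of it as an open direction. Laughing Hyena \cite{hyena} distills general learned convolutions by numerical fitting.

More is known about approximating a single kernel by exponentials. Song \cite{song} determines the order of the state dimension for power-law memory, and \cite{gauss} finds the sharp constant for a power law on a half-line. For $k=1$ and $L=\infty$, our problem is rational approximation of one Markov function, where root-exponential rates are classical \cite{and}. A filter bank raises two further difficulties. The filters oscillate and are defined only implicitly, and the quantity $h-k$ can be much smaller than $k$.

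Our upper bound uses the Adamyan--Arov--Krein (AAK) theorem \cite{aak}, the known location of its poles for positive measures \cite{bps}, and Blaschke products in the tradition of Newman \cite{newman}. Our lower bound counts dimensions with coherent states, a standard device in spectral asymptotics \cite{berezin}. Eigenvalue asymptotics for infinite Hankel matrices of this type go back to Widom \cite{widom}. The steps specific to this paper are a reweighting that makes AAK approximation optimal for the filter bank, and the use of shift invariance to produce the extra states in the lower bound. Theorem \ref{thm:explicit} adapts two known arguments: the optimal subspaces of Melkman and Micchelli \cite{mm}, and the displacement bounds of Beckermann and Townsend \cite{bt}.

\section{Token Generation and State Dimension}

A diagonal LDS with $h$ states uses $O(h)$ memory and $O(h)$ operations per state update, for each input channel. Table \ref{tab} lists the optimal $h-k$. Throughout, logarithms are natural, $x_+=\max(x,0)$, and
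\[
\tau=\log(1/\eps),\qquad \ell=\log(L/\tau).
\]

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Context length & Optimal $h-k$, up to a factor $1+o(1)$\\
\midrule
$\ell\le\pi\sqrt k$ & $\tau\ell/\pi^2$\\[2pt]
$\pi\sqrt k\le\ell\le\pi\sqrt k+2\tau/5$ & $\big(\tau\ell-\frac54(\ell-\pi\sqrt k)^2\big)/\pi^2$\\[2pt]
$\ell\ge\pi\sqrt k+2\tau/5$ & $\tau\sqrt k/\pi+\tau^2/(5\pi^2)$\\
\bottomrule
\end{tabular}
\caption{The three regimes of Theorem \ref{thm:main}.}\label{tab}
\end{table}

For example, take $\eps=1/L$. Then $k\sim\log^2L$ filters need $h\sim(1+\pi^{-2})k$ states. A bank of $k=O(\log L)$ filters needs $h\sim\log^2L/(5\pi^2)$ states, so $h=O(k)$ is impossible at this accuracy.

\section{Problem Background}

\subsection{Linear Dynamical Systems and Spectral Filters}

An LDS with one input, $h$ states and $k$ outputs is a recurrence $x_t=Ax_{t-1}+Bu_t$, $y_t=Cx_t$, started at $x_0=0$. Its impulse response is the $k\times L$ matrix
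\[
K=[\,CB\;\;CAB\;\;\cdots\;\;CA^{L-1}B\,].
\]
A direct input-to-output term would cost one more state, so we omit it. As in \cite{slds}, put $\mu_L(\alpha)=(1-\alpha)(1,\alpha,\dots,\alpha^{L-1})^\top$ and
\[
Z=\int_0^1\mu_L(\alpha)\mu_L(\alpha)^\top d\alpha,\qquad
Z_{ij}=\frac{2}{(i+j+1)(i+j+2)(i+j+3)}\quad(0\le i,j<L).
\]
Let $\sigma_1\ge\sigma_2\ge\cdots>0$ be the eigenvalues of $Z$. The spectral filters $\phi_1,\phi_2,\dots$ are the corresponding real orthonormal eigenvectors, and the first $k$ are the rows of $\Phi_{1:k}$. We allow $L=\infty$, in which case $\ell=\infty$.

\subsection{The Distillation Problem}

Matrix norms are operator norms. Let $h_{\rm all}(k,L,\eps)$ be the least $h$ for which some complex $A,B,C$ satisfy $\|\Phi_{1:k}-K\|\le\eps$. Let $h_{\rm diag}(k,L,\eps)$ be the least $h$ for which this holds with $K=\widetilde M\mu_L(\alpha_{1:h})$, a real $\widetilde M$, and all $\alpha_i\in(0,1)$. For $\eps<1$ we have $k\le h_{\rm all}\le h_{\rm diag}$.

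Estimating $\lambda_{\max}$ in \eqref{eq:old} cannot bound these numbers. There $\lambda_{\max}=\|M^+\|$, where $M$ has full column rank and, for isotropic inputs, $M_{ij}=\langle\mu_L(\alpha_i),\phi_j\rangle$. The constant $c$ is chosen so that every $\mu_L(\alpha)$ is within $ce^{-j/\log L}$ of the span of the first $j$ filters. Taking $j=k-1$ shows that the last column of $M$ has norm at most $c\sqrt h\,e^{-(k-1)/\log L}$. Hence the right side of \eqref{eq:old} is at least $\sqrt h\,e^{-1/\log L}$.

\section{Algorithm and Main Result}

\subsection{An Optimal Transformation from Spectral Filters to LDS}

Algorithm \ref{alg} takes its poles from one eigenvector of a damped and reweighted version of $Z$. It then fits the readout by least squares. Lemma \ref{lem:aak} shows that it produces exactly $h$ poles, all in $(0,1)$.

\begin{algorithm}[h]
\caption{Distillation by a reweighted Hankel operator}\label{alg}
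\begin{algorithmic}[1]
\STATE \textbf{Input:} $k,L,\eps$, a state dimension $h$, and a slack $\gamma\in(0,1/10)$.
\STATE Set $\delta=\sqrt{\sigma_k}$, $\;r=e^{-\gamma\tau/L}$, and $\chi(z)=\big(\frac{1-z}{1-z+\delta}\big)^{1/2-\gamma}$.
\STATE Form $\Gamma_{ij}=\int_0^{1-\eps\delta}(r\alpha)^{i+j}\chi(r\alpha)(1-\alpha)^2\,d\alpha$ for $i,j\ge0$.
\STATE Let $v$ be the $(h+1)$st eigenvector of $\Gamma$, and let $y_1,\dots,y_h$ be the zeros of $\sum_jv_jz^j$ in $|z|<1$.
\RETURN $\alpha_i=y_i/r$ and $\widetilde M=\Phi_{1:k}\,\mu_L(\alpha_{1:h})^+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any sequence of triples $(k,L,\eps)$ with $k\ge1$, $\tau\to\infty$ and $\ell\to\infty$. For finite $L$, assume $k=o(\tau\ell^2/\log\ell)$. Put
\[
n=\frac1{\pi^2}\int_0^\ell\Big(\tau-\tfrac52\big(x-\pi\sqrt k\big)_+\Big)_+dx .
\]
Then
\[
h_{\rm all}(k,L,\eps)=k+(1+o(1))\,n\qquad\text{and}\qquad h_{\rm diag}(k,L,\eps)=k+(1+o(1))\,n .
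\]
Moreover, there is an absolute constant $C_0$ such that, for each fixed $\gamma$, Algorithm \ref{alg} with $h\ge k+(1+C_0\gamma)n$ eventually satisfies $\|\Phi_{1:k}-\widetilde M\mu_L(\alpha_{1:h})\|\le\eps$.
\end{theorem}

The standard choice $k=O(\log L\log(1/\eps))$ satisfies the assumption on $k$ whenever $\tau\le\sqrt L$, for instance.

The proof is in Appendices \ref{app:not}--\ref{app:lower}, and the formula can be read as follows. The variable $x$ indexes time scales $e^x$. The filters oscillate on the scales $x\le\pi\sqrt k$, and each unit of $x$ there costs $\tau/\pi^2$ extra states. On longer scales the filters decay like $t^{-3}$. Their Euclidean norm on scale $e^x$ then decays like $e^{-5x/2}$, which lowers the precision needed. For the lower bound, we use that the sequences generated by an LDS form a shift-invariant space. If this space nearly contains the filters, it nearly contains their images under bounded polynomials in the shift. We find about $n$ new directions among these images.

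\subsection{A Simpler Algorithm with an Explicit Bound}

If the sharp constant is not needed, the poles can be taken from $Z$ itself.

\begin{theorem}\label{thm:explicit}
Let $1\le k\le h<L<\infty$. The polynomial with coefficient vector $\phi_{h+1}$ has exactly $h$ roots $\alpha_1,\dots,\alpha_h$ in $(0,1)$. With $\widetilde M=\Phi_{1:k}\,\mu_L(\alpha_{1:h})^+$,
\[
\big\|\Phi_{1:k}-\widetilde M\mu_L(\alpha_{1:h})\big\|\le\sqrt{\frac{\sigma_{h+1}}{\sigma_k}}\le(1+8p)\,4^{-p},
\qquad p=\left\lfloor\frac{h-k}{\lceil\log(2L+1)\rceil}\right\rfloor .
\]
\end{theorem}

The proof is in Appendix \ref{app:explicit}. Together, the theorems determine the total dimension with no restriction on $k$. If $\tau\to\infty$ and $\tau\le\sqrt L$, then both $h_{\rm all}$ and $h_{\rm diag}$ are $(1+o(1))(k+n)$ for all $1\le k\le L$. Indeed, Theorem \ref{thm:main} covers $k\le\tau\ell^{3/2}$. For larger $k$, both $n$ and $h_{\rm diag}-k$ are $O(\tau\ell)=o(k)$, by Theorem \ref{thm:explicit} and the trivial bound $h_{\rm diag}\le L$.

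\subsection{Running the Distilled LDS}

Take $A=\operatorname{Diag}(\alpha_i)$, $B=(1-\alpha_i)_{i\le h}$ and $C=\widetilde M$. At each time $t\le L$, the output is within $\eps\|u_{1:t}\|_2$ of the vector of $k$ spectral features. The STU also uses the filters with alternating signs. A second copy of the system, with $-A$ in place of $A$, reproduces those with the same error.

\section{Conclusion and Discussion}

We have determined the state dimension needed to distill spectral filters, and shown that diagonal systems with positive poles attain it. Theorem \ref{thm:main} is asymptotic. For finite $L$ and $k$ of order $\tau\ell^2/\log\ell$ or more, we do not determine the sharp constant in $h-k$. All our results assume exact arithmetic, so the question of low-precision inference raised in \cite{slds} is not addressed here.

\begin{thebibliography}{99}
\bibitem{aak} V. M. Adamyan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Mat. Sb.} 86, 1971.
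\bibitem{stu} N. Agarwal, D. Suo, X. Chen, E. Hazan. Spectral state space models. arXiv:2312.06837.
\bibitem{and} J.-E. Andersson. Rational approximation to functions like $x^\alpha$ in integral norms. \emph{Anal. Math.} 14, 1988.
\bibitem{bps} L. Baratchart, V. Prokhorov, E. Saff. Best meromorphic approximation of Markov functions on the unit circle. \emph{Found. Comput. Math.} 1, 2001.
\bibitem{bt} B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494.
\bibitem{berezin} F. A. Berezin. Covariant and contravariant symbols of operators. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 36, 1972.
\bibitem{gal} L. Galanti, D. Shah, S. Fortgang, E. Hazan. Spectral distillation: from nonlinear dynamics to linear state-space models. arXiv:2608.05416.
\bibitem{hsz} E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. \emph{NeurIPS}, 2017.
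\bibitem{hyena} S. Massaroli et al. Laughing Hyena Distillery: extracting compact recurrences from convolutions. arXiv:2310.18780.
\bibitem{mm} A. Melkman, C. Micchelli. Spline spaces are optimal for $L^2$ $n$-width. \emph{Illinois J. Math.} 22, 1978.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 1964.
\bibitem{pinkus} A. Pinkus. \emph{Totally Positive Matrices}. Cambridge University Press, 2010.
\bibitem{slds} D. Shah, S. Fortgang, S. Druchyna, E. Hazan. SpectraLDS: provable distillation for linear dynamical systems. arXiv:2505.17868.
\bibitem{gauss} \emph{Sharp Gaussian approximation on the line}. arXiv:2612.31705.
\bibitem{song} Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
\bibitem{widom} H. Widom. Hankel matrices. \emph{Trans. Amer. Math. Soc.} 121, 1966.
\end{thebibliography}

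\appendix
\section{Appendix}

\subsection{Notation}\label{app:not}

We identify a sequence $(f_s)_{s\ge0}$ with the series $f(z)=\sum f_sz^s$. Square-summable sequences form the Hardy space $H^2$, with norm $\|f\|$. We write $\|f\|_1=\sum|f_s|$ and $\|f\|_\infty=\sup_{|z|<1}|f(z)|\le\|f\|_1$. The projection $\Pi_j$ keeps the first $j$ coefficients, $\Pi_\infty=I$, and $\cP_L=\Pi_LH^2$. Let $E$ be the span of $\phi_1,\dots,\phi_k$, and let $P_U$ denote orthogonal projection onto $U$. Put
\[
w(z)=(1-z)^2,\qquad \|f\|_w^2=\int_0^1|f|^2w\,d\alpha,\qquad (J\rho)_s=\int_{-1}^1\alpha^s\rho(\alpha)\,d\alpha .
\]
The Fej\'er--Riesz inequality states that $\int_{-1}^1|f|^2\le\pi\|f\|^2$. Equivalently, $J:L^2(-1,1)\to H^2$ has norm at most $\sqrt\pi$. We extend $Z$ to $H^2$ by $Zf=\Pi_LJ(\pos\, w\,\Pi_Lf)$. Then $\langle Zf,f\rangle=\|\Pi_Lf\|_w^2$, and $1/3\le\sigma_1\le\operatorname{tr}Z<1/2$.

For poles in $(0,1)$ and the least-squares readout, duality gives
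\begin{equation}\label{eq:dual}
\|\Phi_{1:k}-\widetilde M\mu_L(\alpha_{1:h})\|=\sup\{\|P_Ef\|:\ f\in\cP_L,\ \|f\|\le1,\ f(\alpha_1)=\dots=f(\alpha_h)=0\}.
\end{equation}
Define
\[
X=\tfrac12\log(1/\sigma_k),\quad \Lambda=X+\tau,\quad W=\min(\ell,\Lambda),\quad
N(Y)=\frac1{\pi^2}\int_0^\ell\big(\tau-\tfrac52(x-Y)_+\big)_+dx .
\]
Thus $\delta=e^{-X}$, $n=N(\pi\sqrt k)$, $W\to\infty$ and $N(X)\asymp\tau W$. We fix $\gamma\in(0,1/10)$ and let it tend to zero last. Implied constants may depend on $\gamma$, except in $O(\gamma)$. Asymptotic inequalities are asserted sufficiently far along the sequence.

\subsection{Preliminary Estimates}

\begin{lemma}\label{lem:coef}
If $\psi$ lies in the span of the $\phi_j$ with $\sigma_j\ge s>0$, then $\|\psi\|_1\lesssim s^{-1/4}\|\psi\|$ and $\|\psi'\|_1\lesssim s^{-3/4}\|\psi\|$.
\end{lemma}
\begin{proof}
Row $j$ of $Z$ has norm $O((j+1)^{-5/2})$, and $\psi=Zf$ with $\|f\|\le\|\psi\|/s$. So $|\psi_j|\lesssim(j+1)^{-5/2}\|\psi\|/s$. Use this for $j\ge s^{-1/2}$, and Cauchy--Schwarz for the other $j$.
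\end{proof}

The next lemma supplies a combination $Z\psi$ of filters whose $t^{-3}$ tail is large compared with its norm.

\begin{lemma}\label{lem:tail}
For $0\le Y\le\min(X,\log L)$ there is $\psi\in E$ with
\[
\psi(1)=1,\qquad\|\psi\|_\infty\lesssim1,\qquad\|\psi'\|_\infty\lesssim e^Y,\qquad\|Z\psi\|\lesssim e^{-5Y/2}.
\]
\end{lemma}
\begin{proof}
For an integer $1\le T\le L$, let $f=Zz^{T-1}$. The entries of $Z$ give $f(1)\gtrsim T^{-2}$, $\|f\|\lesssim T^{-5/2}$ and $\langle Zz^{T-1},z^{T-1}\rangle\lesssim T^{-3}$. For $j\in\mathbb Z$, let $f^{(j)}$ be the component of $f$ with eigenvalues in $[2^jT^{-2},2^{j+1}T^{-2})$. The last two bounds give $\|f^{(j)}\|\lesssim T^{-5/2}\min(1,2^{j/2})$. By Lemma \ref{lem:coef}, $\|f^{(j)}\|_1\lesssim T^{-2}2^{-|j|/4}$.

Since $f(1)=\sum_jf^{(j)}(1)$, there are an absolute constant $j_0\ge1$ and an index $|j|\le j_0$ with $|f^{(j)}(1)|\gtrsim T^{-2}$. Put $\psi=f^{(j)}/f^{(j)}(1)$. Then $\|\psi\|\lesssim T^{-1/2}$, so $\|\psi\|_1\lesssim1$, $\|\psi'\|_1\lesssim T$ and $\|Z\psi\|\lesssim T^{-5/2}$.

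Choose $T=\lfloor2^{-j_0}e^Y\rfloor$ if this is positive. The eigenvalues involved then exceed $\sigma_k$, so $\psi\in E$. Otherwise $Y=O(1)$, and we take $\psi=\phi_1/\phi_1(1)$. This works by Lemma \ref{lem:coef}, because $Z$ has positive entries, so $\phi_1$ has constant sign and $|\phi_1(1)|\ge1$.
\end{proof}

\begin{lemma}\label{lem:block}
For real $T\ge1$ and an integer $d\ge0$, the operator on $L^2(0,1)$ given by $\rho\mapsto\big(\int_0^1\alpha^s(1-\alpha)\rho\,d\alpha\big)_{T\le s<2T}$ is within $4\cdot2^{-d}/T$ of an operator of rank at most $d$.
\end{lemma}
\begin{proof}
The integral is analytic in $s$ and is bounded by $\sqrt2\,T^{-3/2}\|\rho\|_{L^2}$ on the disc $|s-3T/2|\le T$. Keep $d$ terms of its Taylor series at $3T/2$. On $[T,2T)$, which contains at most $2T$ integers, the remainder is at most $2^{1-d}$ times this bound.
\end{proof}

\begin{lemma}\label{lem:bl}
Let $\lambda:[0,\infty)\to[0,\infty)$ be nonincreasing and integrable. There is a Blaschke product $\Theta$ with
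\[
\deg\Theta\le\frac{1+\gamma}{\pi^2}\int_0^\infty\lambda+O(\lambda(0)),\qquad
|\Theta(\tanh(x/2))|^2\lesssim e^{-\lambda(x)}\quad(x\ge0).
\]
\end{lemma}
\begin{proof}
Since $\int_0^\infty v\,dv/\sinh v=\pi^2/4$, we can choose $R$ with $\int_{1/R}^Rv\,dv/\sinh v\ge\pi^2/(4+4\gamma)$. Give $[-R,\infty)$ the density $(1+\gamma)\pi^{-2}\lambda((y-R)_+)$. Place a point $y_j$ each time the cumulative mass reaches a positive integer, and let $\Theta$ have the zeros $\tanh(y_j/2)$. The degree bound follows.

For $x\ge0$ and $v\le R$, the interval $[x-v,x+v]$ contains at least $2v(1+\gamma)\pi^{-2}\lambda(x)-1$ points. Therefore
\[
-\log|\Theta(\tanh\tfrac x2)|^2=2\sum_j\log\coth\frac{|x-y_j|}2
=2\int_0^\infty\frac{\#\{j:|x-y_j|\le v\}}{\sinh v}\,dv
\ge\lambda(x)-2\int_{1/R}^R\frac{dv}{\sinh v}.\qedhere
\]
\end{proof}

The following facts are classical \cite{aak,bps}. We derive the form we need from the AAK theorem, which states that a compact Hankel operator with singular values $s_1\ge s_2\ge\cdots$ is at distance $s_{h+1}$ from some Hankel operator of rank at most $h$.

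\begin{lemma}\label{lem:aak}
Let $\omega$ be a finite measure on $(0,r_0)$ with positive density, where $r_0<1$. Let $\Gamma_{ij}=\int y^{i+j}d\omega$ have eigenvalues $s_1\ge s_2\ge\cdots>0$. Its $(h+1)$st eigenvector has exactly $h$ zeros in the unit disc, all simple and in $(0,r_0)$. If $f\in H^2$ vanishes at them, then $|\int fg\,d\omega|\le s_{h+1}\|f\|\|g\|$ for all $g\in H^2$.
\end{lemma}
\begin{proof}
Let $v$ be a real eigenvector with eigenvalue $s$, so that $\int gv\,d\omega=s\langle g,v\rangle$ for all $g\in H^2$. Let $q$ be a real polynomial of degree $d$ that divides $v$ and has all its roots in the open disc. For $\deg p\le d$, write $p^*(z)=z^d\overline{p(1/\bar z)}$.

If $\deg p<d$, then $p/q^*\perp qH^2$, so $\int vp/q^*\,d\omega=0$. This is impossible when the roots of $p$ are the sign changes of $v$ in $(0,r_0)$. Hence $v$ has at least $d$ such sign changes. As $q$ was arbitrary, all zeros of $v$ in the disc are simple and lie in $(0,r_0)$. Every eigenvalue is therefore simple, since otherwise some real eigenvector would vanish at $-1/2$.

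Now let $s=s_{h+1}$. For $\deg p\le d$, the functions $f=vp/q$ and $g=vp^*/q^*$ have equal norms, and
\[
\int fg\,d\omega=s\langle vpp^*/(qq^*),v\rangle=s\|f\|^2 .
\]
So $\|\Gamma f\|\ge s\|f\|$ on a space of dimension $d+1$. This forces $d\le h$.

Finally, the AAK approximant has rank exactly $h$, since $s_h>s_{h+1}$. By Beurling's theorem its kernel is $\Theta H^2$ for a Blaschke product $\Theta$ of degree $h$. On this kernel $\|\Gamma f\|\le s\|f\|$. The kernel contains a nonzero combination of the first $h+1$ eigenvectors, which must then be a multiple of $v$. So $\Theta$ and $v$ have the same zeros in the disc.
\end{proof}

\subsection{Gaussian Packets}\label{app:packets}

In this subsection we use only that
\begin{equation}\label{eq:standing}
\tau\to\infty,\qquad\ell=\log(L/\tau)\to\infty,\qquad0\le X\le\tau\ell,\qquad\sigma_k\le e^{-2X}.
\end{equation}
The results thus apply to any pair $(X,\tau)$ satisfying \eqref{eq:standing}, with $\ell,\Lambda,W$ defined from that pair.

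\paragraph{Coordinates.}
Put $z=\tanh(\zeta/2)$ with $\zeta=x+iy$, and regard functions of $\zeta$ also as functions of $z$. The strip $|y|<\pi/2$ corresponds to the unit disc, and real $x$ corresponds to $\alpha=\tanh(x/2)$. Let
\[
c(\zeta)=\sqrt2\cosh(\zeta/2),\qquad \cD F(\zeta)=\frac{F(\zeta+i\pi)+F(\zeta-i\pi)}{2\pi}.
\]
Then $dz/d\zeta=c^{-2}$ and $1/w=(1+e^\zeta)^2/4$. Let $F$ be entire with Gaussian decay on horizontal strips, and let $\hat F$ be its unitary Fourier transform. Substitution shows that $\|cF\|_{L^2(-1,1)}=\|F\|_{L^2(\R)}$, and that $J(cF)/c$ is the convolution of $F$ with $1/(2\cosh(x/2))$. This convolution has Fourier multiplier $\pi/\cosh\pi\eta$, and $\cD$ has the reciprocal multiplier. Hence
\begin{gather}
J(c\,\cD F)=cF,\qquad \|J(cF)\|^2=\int\frac{\pi}{\cosh\pi\eta}|\hat F|^2d\eta,\label{eq:J}\\
\|cF\|^2=\frac1{2\pi}\sum_\pm\int|F(x\pm i\pi/2)|^2dx=\int\frac{\cosh\pi\eta}{\pi}|\hat F|^2d\eta.\label{eq:norm}
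\end{gather}

\paragraph{Packets.}
Set $m=W^{3/4}$ and $b=\tau/\min(W,\tau)^{1/4}$. Since $\Lambda/\tau\le2W$, we have
\begin{equation}\label{eq:scales}
m=o(W),\quad b\to\infty,\quad b=o(\tau),\quad 2\tau/b\le m,\quad bm^2/\Lambda\to\infty,\quad \tau e^{m/2}/\Lambda\to\infty .
\end{equation}
Call a quantity \emph{negligible} if it is $O(e^{-R\Lambda})$ for every fixed $R$. Take a center $a$ with $m\le a\le\min(\ell-m,\Lambda)$. An entire function $F$ is a \emph{packet of type $(\beta,\theta)$} if $\beta,\theta$ are nonnegative and $O(\Lambda)$, and
\[
\log|F(x+iy)|\le\beta+\theta|y|-\tfrac b2(x-a)^2+O(b+|x-a|).
\]
The implied constant may depend on a bound for $|y|$. All estimates below are uniform in $a,\beta,\theta$. The definition gives three rules:
\begin{equation}\label{eq:types}
\cD F\text{ has type }(\beta+\pi\theta,\theta),\quad F/w\text{ has type }(\beta+2a,\theta),\quad cF\text{ has type }(\beta+a/2,\theta).
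\end{equation}
Together with \eqref{eq:norm}, it also gives
\begin{equation}\label{eq:size}
\|F\|_\infty+\|cF\|\le e^{\beta+\pi\theta/2+O(b)} .
\end{equation}

\begin{lemma}\label{lem:loc}
Let $L_0=\lfloor\tau e^{a+m}/8\rfloor$, so that $L_0\le L/8$. For a packet $F$, the quantities
\[
\sup_{-1<\alpha\le0}|F|,\qquad\sup_{-1<\alpha<1}|\alpha|^{L_0}|F|,\qquad\|F-\Pi_{L_0}F\|_1
\]
are negligible.
\end{lemma}
\begin{proof}
For $|y|\le\pi$ we have $|F|\le\exp(O(\Lambda)-b(x-a)^2/4)$. By \eqref{eq:scales}, the supremum and the integral of this bound over $|x-a|\ge m/2$ are negligible. For $|x-a|\le m/2$ we have $0<\alpha\le\exp(-2e^{-x})$. So $\alpha^{L_0-1}\le\exp(-\tau e^{m/2}/5)$, which is negligible. This proves the first two claims.

As a function of $z$, $F$ is bounded and analytic off $(-\infty,-1]\cup[1,\infty)$. Its boundary values at $z=1/\alpha$ are $F(x\pm i\pi)$. Move the contour in Cauchy's formula for the coefficient $F_s$ onto these cuts, sum over $s\ge L_0$, and use $d\alpha/(1-|\alpha|)\le dx$. We obtain
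\[
\sum_{s\ge L_0}|F_s|\le\frac1{2\pi}\int_\R|F(x+i\pi)-F(x-i\pi)|\,|\alpha|^{L_0-1}dx .
\]
This is negligible by the same two estimates.
\end{proof}

\begin{lemma}\label{lem:inside}
If $H$ has type $(\beta,\theta)$ and $2a+\pi\theta\le2X-\gamma\tau$, then $\dist(J(cH),E)\le e^{\beta-\pi\theta/2-\tau}$.
\end{lemma}
\begin{proof}
Let $p=\lceil2/\gamma\rceil$, $H_0=H$, $H_{j+1}=\cD(H_j/w)$ and $f^{(j)}=J(cH_j)$. By \eqref{eq:J}, $f^{(j+1)}=cH_j/w$, so $J(wf^{(j+1)})=f^{(j)}$.

The formula for $Zf^{(j+1)}$ differs from $J(wf^{(j+1)})$ by an inner truncation, the factor $\pos$, and an outer truncation. Lemma \ref{lem:loc} shows that each has a negligible effect. For the outer truncation, use $\|(I-\Pi_L)J\rho\|=\|J(\alpha^L\rho)\|$. Since $\|Z\|\le1$, it follows that $\|f^{(0)}-Z^pf^{(p)}\|$ is negligible.

By \eqref{eq:types} and \eqref{eq:size}, $\|f^{(p)}\|\le\exp(\beta+p(2a+\pi\theta)-\pi\theta/2+O(b))$. Also $\|(I-P_E)Z^p\|\le e^{-2pX}$. The distance is therefore at most $\exp(\beta-\pi\theta/2-2\tau+O(b))$ plus a negligible term.
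\end{proof}

For real $a,\xi$, define
\[
G_{a,\xi}(\zeta)=e^{-b(\zeta-a)^2+i\xi\zeta},\qquad\Psi_{a,\xi}=c\,G_{a,\xi}=J(c\,\cD G_{a,\xi}).
\]
For admissible $a$ and $|\xi|=O(\Lambda)$, the function $G_{a,\xi}$ has type $(0,|\xi|)$. By \eqref{eq:norm},
\begin{equation}\label{eq:psi}
\|\Psi_{a,\xi}\|^2=(2\pi b)^{-1/2}e^{\pi^2b/2}\cosh\pi\xi\ \ge\ e^{\pi|\xi|}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $U\subset H^2$ be a finite-dimensional subspace, and let $\Omega\subset\R^2$ have area $|\Omega|$. If $\dist(\Psi_{a,\xi},U)=o(\|\Psi_{a,\xi}\|)$ uniformly on $\Omega$, then $\dim U\ge(1-o(1))|\Omega|/(2\pi)$.
\end{lemma}
\begin{proof}
Let $\nu$ be the centered normal density of variance $b$, and let $p(\xi)=e^{\pi\xi}/(2\cosh\pi\xi)$. The isometry \eqref{eq:norm} sends $\Psi_{a,\xi}/\|\Psi_{a,\xi}\|$ to $e^{-ia(\eta-\xi)}e_\xi(\eta)\in L^2(d\eta)$, where $e_\xi\ge0$ and
\[
e_\xi(\eta)^2=p(\xi)\,\nu(\eta-\xi-\pi b)+(1-p(\xi))\,\nu(\eta-\xi+\pi b).
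\]
Since $p$ is increasing,
\[
\int e_\xi(\eta)^2d\xi=1+(p*\nu)(\eta-\pi b)-(p*\nu)(\eta+\pi b)\le1 .
\]
Plancherel's theorem in $a$ now gives $\iint|\langle f,\Psi_{a,\xi}\rangle|^2\|\Psi_{a,\xi}\|^{-2}\,da\,d\xi\le2\pi\|f\|^2$ for $f$ in the closed span of the $\Psi_{a,\xi}$, and hence for all $f\in H^2$. Sum over an orthonormal basis of $U$.
\end{proof}

\subsection{The Size of $\sigma_k$}

We return to $X=\frac12\log(1/\sigma_k)$ and the assumptions of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:weyl}
We have $N(X)=(1+o(1))n$. Along any subsequence with $X\ge\ell$, we have $X=o(\tau\ell/\log\ell)$. In particular, \eqref{eq:standing} holds and $X=o(n)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:bl} to $\lambda(x)=(2X+R-2x)_+$, where $R$ is a large constant depending on $\gamma$. Since $w\le4e^{-2x}$, the Fej\'er--Riesz inequality gives $\|f\|_w^2<\sigma_k\|f\|^2$ for nonzero $f\in\Theta H^2$. So $E\cap\Theta H^2=\{0\}$ and $k\le\deg\Theta$. Hence
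\begin{equation}\label{eq:wup}
\pi\sqrt k\le(1+\gamma)X+O(1).
\end{equation}

For the reverse bound, let $Y\to\infty$ with $Y\le\min(X,\tau\ell)$. Then $\ell_Y=\log(L/Y)$ is at least $\ell-\log\ell$ for finite $L$, and is infinite otherwise. So \eqref{eq:standing} holds with $(Y,Y)$ in place of $(X,\tau)$. With these parameters, apply Lemma \ref{lem:inside} to $H=\cD G_{a,\xi}$, which has type $(\pi|\xi|,|\xi|)$. By \eqref{eq:psi}, $\dist(\Psi_{a,\xi},E)\le e^{-Y}\|\Psi_{a,\xi}\|$ whenever
\[
m\le a\le\ell_Y-m,\qquad 2a+\pi|\xi|\le(2-\gamma)Y .
\]
Here $m=o(\min(\ell_Y,Y))$. Lemma \ref{lem:count}, followed by $\gamma\to0$, gives
\begin{equation}\label{eq:wlow}
k\ge\frac{2-o(1)}{\pi^2}\int_0^{\ell_Y}(Y-a)_+\,da .
\end{equation}

Take $Y=\min(X,\ell)$. Along subsequences where $Y\to\infty$, \eqref{eq:wlow} gives $\pi\sqrt k\ge(1-o(1))Y$. Along those where $Y$ is bounded, $Y=o(W)$. Combining this with \eqref{eq:wup}, we get $\min(\pi\sqrt k,\ell)=\min(X,\ell)+o(W)$. The function $N$ is $\tau$-Lipschitz and is constant on $[\ell,\infty)$, and $N(X)\asymp\tau W$. This proves the first claim.

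If $X\ge\ell$, take $Y=\min(X,\tau\ell)\ge\ell$. Then \eqref{eq:wlow} gives $k\gtrsim Y\ell$. So $Y=o(\tau\ell/\log\ell)$, and therefore $Y=X$. In all cases $X=o(\tau W)=o(n)$.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:main}: Upper Bound}

The matrix $\Gamma$ in Algorithm \ref{alg} is the moment matrix of a measure $\omega$, namely the image under $\alpha\mapsto r\alpha$ of $\chi(r\alpha)w(\alpha)\,d\alpha$ on $(0,1-\eps\delta)$. Lemma \ref{lem:aak} applies to $\omega$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Gamma$.

\paragraph{Step 1: the error is controlled by $s_{h+1}/\sigma_k$.}
Let $f\in\cP_L$ and $\phi\in E$ be real unit vectors, with $f(\alpha_i)=0$ for all $i$. Write $\phi=Z\psi$ with $\psi\in E$, so that $\|\psi\|\le1/\sigma_k$. Put $\tilde f(z)=f(z/r)$ and $\tilde\psi(z)=\psi(z/r)$. Dilation multiplies each coefficient by at most $e^{\gamma\tau}$. With Lemma \ref{lem:coef}, this gives
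\[
\|\tilde f\|\le e^{\gamma\tau},\qquad\|\tilde\psi\|\le e^{\gamma\tau}/\sigma_k,\qquad\|\tilde\psi\|_\infty\lesssim\delta^{-1/2}e^{\gamma\tau}/\sigma_k .
\]
We have $|\chi|^{-2}\le1+(\delta/|1-z|)^{1-2\gamma}$. On the unit circle, this is at most $2$ off the arc $|1-z|\le\delta$, and its integral over that arc is $O(\delta)$. So $\tilde\psi/\chi\in H^2$ and $\|\tilde\psi/\chi\|\lesssim e^{\gamma\tau}/\sigma_k$. Now
\[
\langle f,\phi\rangle=\int_0^1f\psi w\,d\alpha=\int\tilde f\,\frac{\tilde\psi}{\chi}\,d\omega+\int_{1-\eps\delta}^1f\psi w\,d\alpha .
\]
Apply Lemma \ref{lem:aak} to the first term and the Fej\'er--Riesz inequality to the second. By \eqref{eq:dual},
\begin{equation}\label{eq:err}
\|\Phi_{1:k}-\widetilde M\mu_L(\alpha_{1:h})\|\lesssim e^{2\gamma\tau}\,\frac{s_{h+1}}{\sigma_k}+\eps^2 .
\end{equation}

\paragraph{Step 2: passing from $\cP_L$ to $H^2$ costs $o(n)$ dimensions.}
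We find a closed subspace $U\subset H^2$ of codimension at most $k+o(n)$ on which
\begin{equation}\label{eq:U}
\|g(r\,\cdot)\|_w\lesssim\delta\|g\| .
\end{equation}
First require $g(r\,\cdot)\perp E$. The terms of $g(r\,\cdot)$ of degree below $L$ then contribute at most $\delta\|g\|$. If $X\le\log L$, the other terms contribute at most $\sqrt\pi\|g\|/L\le\sqrt\pi\,\delta\|g\|$, because $\alpha^L(1-\alpha)\le1/L$. No further condition is needed in this case.

Suppose $X>\log L$, and let $j_1=\lceil\log_2(2+X/(\gamma\tau))\rceil$. For $s\ge2^{j_1}L$ we have $r^s\le\delta$, so these terms contribute $O(\delta\|g\|)$. On each block $2^jL\le s<2^{j+1}L$ with $0\le j<j_1$, use the adjoint of the operator in Lemma \ref{lem:block}, with $d=\lceil2X\rceil$. Under $d$ linear conditions, the block contributes at most $4\cdot2^{-j}\delta\|g\|$. Summing gives \eqref{eq:U}. By Lemma \ref{lem:weyl}, the number of extra conditions is $dj_1=o(\tau\ell)$. This is $o(n)$, since $W=\ell$ here.

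\paragraph{Step 3: bounding $s_{h+1}$.}
Let $\kappa(y)=\min(1,(1-y)/\delta)$ for $0\le y<1$. Since $w(\alpha)\le(1-r\alpha)^2$, every $g\in U$ satisfies
\[
\int_0^1\frac{|g(r\alpha)|^2}{\kappa(r\alpha)^2}\,w\,d\alpha\le\|g(r\,\cdot)\|_w^2+\delta^2\int_0^1|g(r\alpha)|^2d\alpha\lesssim\sigma_k\|g\|^2 .
\]
Also $\chi\le\kappa^{1/2-\gamma}$. So for any Blaschke product $\Theta$ and any $g\in U$,
\begin{equation}\label{eq:ray}
\int|\Theta g|^2d\omega\lesssim\sigma_k\|\Theta g\|^2\sup_{0\le y<r}|\Theta(y)|^2\kappa(y)^{5/2-\gamma}.
\end{equation}
Write $y=\tanh(x/2)$. Then $\kappa\le2e^{-(x-X)_+}$, and $y<r$ implies $x\le\ell_1$ for some $\ell_1=\ell+O(1)$. Take $\Theta$ from Lemma \ref{lem:bl} with
\[
\lambda(x)=\big((1+3\gamma)\tau-(\tfrac52-\gamma)(x-X)_+\big)_+\mathbf 1_{x\le\ell_1}.
\]
The supremum in \eqref{eq:ray} is then $O(e^{-(1+3\gamma)\tau})$. On $[0,\ell]$, the function $\lambda$ exceeds the integrand of $N(X)$ by at most $4\gamma\tau$, and it vanishes for $x>\Lambda$. Hence
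\[
\deg\Theta\le(1+O(\gamma))N(X)+O(\tau)=(1+O(\gamma)+o(1))\,n .
\]
The space $\Theta U$ has codimension at most $k+(1+O(\gamma)+o(1))n$. For $h\ge k+(1+C_0\gamma)n$, the min--max principle therefore gives $s_{h+1}\lesssim\sigma_ke^{-(1+3\gamma)\tau}$. By \eqref{eq:err}, the error is $O(\eps^{1+\gamma})$, which is eventually below $\eps$. Letting $\gamma\to0$ gives $h_{\rm diag}\le k+(1+o(1))n$. \qed

\subsection{Analysis of Theorem \ref{thm:main}: Lower Bound}\label{app:lower}

Suppose an LDS with $h$ states has error at most $\eps$. Let $\cV$ be the space of sequences $(v^\top A^sB)_{s\ge0}$ with $v\in\mathbb C^h$. If $L=\infty$, keep only the square-summable ones. Then $\dim\cV\le h$, and $\cV$ is invariant under the backward shift $S$. Put
\[
L'=\lceil L/2\rceil,\qquad V'=\Pi_{L'}\cV,\qquad d(f)=\dist(\Pi_Lf,\Pi_L\cV),\qquad d'(f)=\dist(\Pi_{L'}f,V').
\]
By assumption, $d(\phi)\le\eps\|\phi\|$ for $\phi\in E$.

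Let $g$ be a polynomial of degree at most $L/2$. Then $\Pi_{L'}g(S)=\Pi_{L'}g(S)\Pi_L$, $\|g(S)\|\le\|g\|_\infty$, and $g(S)J\rho=J(g\rho)$. Since $g(S)\cV\subset\cV$, we obtain
\begin{equation}\label{eq:transfer}
d'(J(g\rho))\le\|g\|_\infty\,d(J\rho).
\end{equation}

Lemma \ref{lem:weyl} allows us to use the packets of Appendix \ref{app:packets}. Let $\Omega$ be the set of $(a,\xi)$ with
\[
m\le a\le\ell-m,\qquad \gamma\tau\le\pi|\xi|-2(X-a)_+\le(1-2\gamma)\tau-\tfrac52(a-X)_+ .
\]
On $\Omega$ we have $a\le\Lambda$ and $|\xi|\le\Lambda$. Since $m=o(W)$,
\begin{equation}\label{eq:area}
\frac{|\Omega|}{2\pi}=\frac1{\pi^2}\int_m^{\ell-m}\big((1-3\gamma)\tau-\tfrac52(a-X)_+\big)_+da\ge(1-O(\gamma)-o(1))\,n .
\end{equation}
Fix $(a,\xi)\in\Omega$, and write $G=G_{a,\xi}$ and $\Psi=\Psi_{a,\xi}$. We show that $\Psi$ is nearly orthogonal to $E$ and nearly contained in $V'$. All estimates are uniform on $\Omega$.

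\paragraph{Step 1: $\Psi$ is nearly orthogonal to $E$.}
Since $w\le4e^{-2x}$, we have $\|\Psi\|_w\lesssim e^{-a}$. By Lemma \ref{lem:loc}, $\Psi-\Pi_L\Psi$ is negligible. Using \eqref{eq:psi},
\begin{equation}\label{eq:orth}
\|P_E\Psi\|\le e^X\|\Pi_L\Psi\|_w\lesssim e^{X-a}\le e^{(\pi|\xi|-\gamma\tau)/2}=o(\|\Psi\|).
\end{equation}

\paragraph{Step 2: $d'(\Psi)$ is small when $2(X-a)\ge\gamma\tau$.}
We start from a packet close to $E$ and raise its frequency. Define $\theta\ge0$ by $\pi\theta=2(X-a)-\gamma\tau$. Then $0\le\pi(|\xi|-\theta)\le(1-\gamma)\tau$. Let
\[
H(\zeta)=\exp\big(-\tfrac b2(\zeta-a)^2+i\theta\sgn(\xi)\,\zeta\big),\qquad\rho=cH .
\]
The packet $H$ has type $(0,\theta)$. By \eqref{eq:J} and the bound $1/\cosh\pi\eta\le2e^{-\pi\eta\sgn\xi}$,
\[
\|J\rho\|^2\le2\pi\int\big|H(x+\tfrac{i\pi}2\sgn\xi)\big|^2dx\le e^{-\pi\theta+O(b)} .
\]
With Lemma \ref{lem:inside}, this gives
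\[
d(J\rho)\le\dist(J\rho,E)+\eps\|J\rho\|\le e^{-\pi\theta/2-\tau+O(b)} .
\]
The explicit formulas for $G$ and $H$ show that $(\cD G)/H$ has type $(\pi|\xi|,|\xi|-\theta)$. Let $g=\Pi_{L_0}((\cD G)/H)$. By Lemma \ref{lem:loc}, $J(g\rho)-\Psi$ is negligible. By \eqref{eq:size},
\[
\|g\|_\infty\le e^{\pi|\xi|+\pi(|\xi|-\theta)/2+O(b)} .
\]
Now \eqref{eq:transfer}, \eqref{eq:psi} and $b=o(\tau)$ give
\[
d'(\Psi)\le e^{\pi|\xi|/2}\,e^{\pi(|\xi|-\theta)-\tau+O(b)}+o(1)=o(\|\Psi\|).
\]

\paragraph{Step 3: $d'(\Psi)$ is small when $2(X-a)<\gamma\tau$.}
Here we start from the tail of a filter. In this case
\begin{equation}\label{eq:case}
\pi|\xi|+\tfrac52(a-X)_+\le(1-\gamma)\tau .
\end{equation}
Let $Y=\min(X,a-2\tau/b)$. By \eqref{eq:scales}, $0\le Y\le\min(X,\log L)$ and $a-Y\le(a-X)_++o(\tau)$. Take $\psi$ from Lemma \ref{lem:tail} and put $\rho=\pos\,w\psi$. Then $\Pi_LJ\rho=Z\psi\in E$, so
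\[
d(J\rho)\lesssim e^{-\tau-5Y/2}.
\]
We invert $\psi$ near $x=a$ by a geometric series. With $j=\lceil b\rceil$, put
\[
g_1=\frac{c\,\cD G}{w},\qquad g_2=\sum_{i=0}^{j-1}(1-\psi)^i,\qquad\text{so that}\qquad g_1g_2\rho=\pos\,c\,\cD G\,\big(1-(1-\psi)^j\big).
\]
The packet $g_1$ has type $(\pi|\xi|+5a/2,|\xi|)$, and $\|g_2\|_\infty\le e^{O(b)}$. For $\alpha>0$, the bound on $\psi'$ gives $|1-\psi|\lesssim e^{Y-x}\le e^{-2\tau/b+|x-a|}$. Therefore
\[
\big\|c\,\cD G\,(1-\psi)^j\big\|_{L^2(0,1)}\le e^{\pi|\xi|-2\tau+O(b)}\Big(\int e^{-b(x-a)^2+O(b|x-a|)}dx\Big)^{1/2}\le e^{-\tau+O(b)} .
\]
The part of $c\,\cD G$ on $\alpha\le0$ is negligible, so $\|J(g_1g_2\rho)-\Psi\|=o(1)$.

To use \eqref{eq:transfer}, we must reduce the degree. Let $\tilde g_2$ be the de la Vall\'ee Poussin mean of $g_2$ of order $L_0$. It has degree below $2L_0$, has the same first $L_0$ coefficients as $g_2$, and satisfies $\|\tilde g_2\|_\infty\le3\|g_2\|_\infty$. The Schwarz lemma gives $|g_2-\tilde g_2|\le4\|g_2\|_\infty|z|^{L_0}$.

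Let $g=(\Pi_{L_0}g_1)\,\tilde g_2$, which has degree below $3L_0\le L/2$. By Lemma \ref{lem:loc}, $g-g_1g_2$ is negligible on $(-1,1)$. By \eqref{eq:size}, $\|g\|_\infty\le e^{3\pi|\xi|/2+5a/2+O(b)}$. Now \eqref{eq:transfer}, \eqref{eq:case} and \eqref{eq:psi} give
\[
d'(\Psi)\le e^{\pi|\xi|/2}\,e^{\pi|\xi|+\frac52(a-Y)-\tau+O(b)}+o(1)=o(\|\Psi\|).
\]

\paragraph{Step 4: counting dimensions.}
Since $\Psi-\Pi_{L'}\Psi$ is negligible, Steps 2 and 3 show that
\begin{equation}\label{eq:near}
\dist(\Psi,V')=o(\|\Psi\|).
\end{equation}
Next we check that most of $E$ survives the truncation to length $L'$. For $\phi=Z\psi$ with $\psi\in E$, we have $\|\psi\|_w\le e^X\|\phi\|$. For finite $L$, apply Lemma \ref{lem:block} with $T=L/2$, rank $\lceil2X\rceil$ and $\rho=(1-\alpha)\psi$. It gives a subspace $E'\subset E$ of dimension at least $k-\lceil2X\rceil$ on which $\|\phi-\Pi_{L'}\phi\|\le8\|\phi\|/L$. For $L=\infty$, take $E'=E$. In both cases, $\phi\in E'$ satisfies $\dist(\phi,V')\le(\eps+8/L)\|\phi\|$, and so $\|P_{V'}\phi\|\ge\|\phi\|/2$.

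Let $U$ be the orthogonal complement of $P_{V'}E'$ in $V'$. Then $\dim U\le h-k+\lceil2X\rceil$. For $\phi\in E'$, \eqref{eq:orth} and \eqref{eq:near} give
\[
|\langle\Psi,P_{V'}\phi\rangle|=|\langle P_{V'}\Psi,\phi\rangle|\le\big(\|P_E\Psi\|+\dist(\Psi,V')\big)\|\phi\|=o(\|\Psi\|)\,\|P_{V'}\phi\| .
\]
Hence $\dist(\Psi,U)=o(\|\Psi\|)$. By Lemma \ref{lem:count} and \eqref{eq:area},
\[
h-k+\lceil2X\rceil\ge(1-O(\gamma)-o(1))\,n .
\]
Since $X=o(n)$ and $\gamma$ is arbitrary, $h_{\rm all}\ge k+(1-o(1))n$. With the upper bound and $h_{\rm all}\le h_{\rm diag}$, this proves Theorem \ref{thm:main}. \qed

\subsection{Analysis of Theorem \ref{thm:explicit}}\label{app:explicit}

All vectors in this subsection are real.

\paragraph{The roots.}
The kernel $\alpha^s$, for $\alpha\in(0,1)$ and integers $s\ge0$, is strictly totally positive: all its minors with increasing arguments are positive. By the Cauchy--Binet formula, the same holds for $Z$, and for the minors of order at most $L$ of $\mathcal K(\alpha,\alpha')=\sum_{s<L}(\alpha\alpha')^s$.

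We use two standard facts \cite{pinkus}. The $(h+1)$st eigenvector of a strictly totally positive matrix has exactly $h$ sign changes, and a totally positive kernel does not increase the number of sign changes. Put $\phi=\phi_{h+1}$. Its coefficient of $z^s$ is $\sigma_{h+1}^{-1}\int_0^1\alpha^s\phi w\,d\alpha$, so the polynomial $\phi$ changes sign at least $h$ times in $(0,1)$. By Descartes' rule it has exactly $h$ roots there, all simple.

\paragraph{The first inequality.}
We follow the argument of \cite{mm}. Let $U\subset\cP_L$ consist of the polynomials vanishing at these roots. Its reproducing kernel is the ratio of minors
\[
\mathcal K_U(\alpha,\alpha')=\det\mathcal K\begin{pmatrix}\alpha,\alpha_1,\dots,\alpha_h\\ \alpha',\alpha_1,\dots,\alpha_h\end{pmatrix}\Big/\det\mathcal K\begin{pmatrix}\alpha_1,\dots,\alpha_h\\ \alpha_1,\dots,\alpha_h\end{pmatrix}.
\]
Sorting the arguments shows that it has the sign of $\phi(\alpha)\phi(\alpha')$. The identity $P_UZ\phi=\sigma_{h+1}\phi$ thus becomes
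\[
\int_0^1|\mathcal K_U(\alpha,\alpha')|\,|\phi(\alpha')|\,w(\alpha')\,d\alpha'=\sigma_{h+1}|\phi(\alpha)| .
\]
By the Schur test, $\mathcal K_U$ has norm at most $\sigma_{h+1}$ as an operator on $L^2((0,1),w)$. Equivalently, $\|f\|_w^2\le\sigma_{h+1}\|f\|^2$ on $U$. Since $\sigma_k\|P_Ef\|^2\le\|f\|_w^2$, the inequality follows from \eqref{eq:dual}.

\paragraph{The second inequality.}
We adapt the rational-function method of \cite{bt}. We may assume $p\ge1$. Let $d=\lceil\log(2L+1)\rceil$, $a_j=\frac12e^{j-1/2}$, and
\[
Q(s)=\prod_{j=1}^d\frac{s-a_j}{s+a_j},\qquad R_i=Q(i+\tfrac12)^p\quad(0\le i\le L).
\]
On $[\frac12,L+\frac12]$ we have $|Q|\le\tanh\frac14<\frac14$, and the Schwarz--Pick lemma gives $|Q'(s)|\le1/(2s)$. So
\[
|R_i|\le4^{-p},\qquad|R_{i+1}-R_i|\le\frac{4p\,4^{-p}}{i+1}.
\]
Since $Q(s)Q(-s)=1$, the numerator of $1-Q(s)^pQ(s')^p$ is divisible by $s+s'$. Hence the matrix with entries $(1-R_iR_j)/(i+j+1)$ has rank at most $pd$.

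For $f\in\cP_L$, put $F=(1-z)f$ and $\tilde F=\sum_iR_iF_iz^i$. The rank bound shows that $\int_0^1F^2=\int_0^1\tilde F^2$ under $pd$ linear conditions on $f$. One more condition gives $\tilde F=(1-z)\tilde f$ with $\tilde f\in\cP_L$. A further $k-1$ conditions give $\tilde f\perp\phi_1,\dots,\phi_{k-1}$. So on a subspace of codimension at most $pd+k\le h$,
\[
\|f\|_w^2=\|\tilde f\|_w^2\le\sigma_k\|\tilde f\|^2 .
\]
Summation by parts gives
\[
\tilde f_i=-\sum_{j>i}\tilde F_j=R_if_i+\sum_{j=i}^{L-1}(R_{j+1}-R_j)f_j .
\]
By Hardy's inequality, the map $f\mapsto\big(\sum_{j\ge i}f_j/(j+1)\big)_i$ has norm at most $2$. Hence $\|\tilde f\|\le(1+8p)4^{-p}\|f\|$, and the min--max principle gives $\sigma_{h+1}\le(1+8p)^2\,16^{-p}\,\sigma_k$. \qed

\end{document}
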